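# Optimal model reduction for prediction under a fourth moment condition.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helland's reduced regression model retains a set of eigenvectors of the covariance matrix of the explanatory variables. We find the cost in prediction error of not knowing these eigenvectors. The only assumption on the shape of the distribution is bounded kurtosis. There is no condition on eigenvalue gaps, and the number of variables may far exceed the sample size. For every regression vector and bounded signal-to-noise ratio, the minimax excess error is given, up to logarithmic factors, by an explicit minimum over reduced models. With few relevant components we also find the leading constant, and a predictor that attains it without knowing the parameters. The proofs rest on a method for solving a linear equation in the population covariance matrix when the error of the sample covariance matrix is too large for perturbation theory.

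KEYWORDS AND PHRASES: bounded kurtosis; equivariance; invariant space; minimax risk; model reduction; prediction; random x; relevant components.

## 1 Introduction.

Suppose that $y$ is to be predicted from $p$ random variables $\mathbf x$ on the basis of $n$ independent observations. Write

$$y=\beta'\mathbf x+e,\qquad \sigma^2=\mathrm Ee^2, \tag{1}$$

where $\beta'\mathbf x$ is the best linear predictor. Helland (2000) reduces (1) by regressing on $k$ linear combinations $\mathbf R'\mathbf x$. For multinormal data and fixed $\mathbf R$, his Theorem 2 gives the expected squared prediction error $PRE=\tilde\sigma^2(n-1)/(n-k-1)$, where $\tilde\sigma^2$ is the residual variance after reduction.

His main result, Theorems 4 and 5, singles out a stepwise choice of $\mathbf R$ as nearly optimal, subject to a technical inequality. This choice leads to the model in which $\beta$ is spanned by $k$ eigenvectors of the covariance matrix, the *relevant components*. His Section 9 extends parts of the argument beyond normality. These are population results, which do not count the error from estimating $\mathbf R$.

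For fixed $p$, that error was studied by Helland and Almøy (1994) and by Cook, Helland and Su (2013). Cook and Forzani (2019) give rates for partial least squares when $p$ grows, and Helland (2024) gives sufficient conditions for its population model to be the best reduction. Finocchio and Krivobokova (2025) allow heavy tails, using perturbation bounds that need a small effective rank.

Three recent papers are closer to our question. For Gaussian designs with bounded signal-to-noise ratio, Kim et al. (2026) show that principal component regression is within a constant factor of every monotone spectral filter. Dang, Patil and Rinaldo (2026) find minimax rates with unknown eigenvectors in a Gaussian measurement error model under source conditions. Lu, Goodhill and Hu (2026) approach the best analytic filter for non-Gaussian designs when $p/n$ converges and the spectrum is bounded.

Here we count the estimation error, compare with all estimators of $\beta$, and assume neither normality, ellipticity, independent components nor linear conditional expectations. Theorem 1 shows that reduction to relevant components determines the minimax error up to logarithms, once $k$ is replaced by an explicit effective dimension. Theorem 2 gives the exact constant when there are few relevant components. The lower bounds use a known device, information inequalities along rotations; see Wahl (2020) and, for monotone filters, the Cramér–Rao argument of Kim et al. (2026). The main contribution is the upper bounds.

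Section 2 states the results, and Section 3 proves the lower bounds. Section 4 develops the method of estimation, which is applied in Sections 5 and 6. Section 7 discusses the limitations.

## 2 The reduced model and its effective dimension.

Let $\Sigma=\mathrm E\mathbf{xx}'$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors $\mathbf u_i$. With $\xi_i=\mathbf u_i'\mathbf x/\sqrt{\lambda_i}$, equation (1) becomes

$$y=\sum_i\theta_i\xi_i+e,\qquad \mathrm E\xi_ie=0 .$$

The loss is $\ell(\hat\beta)=(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)$, so that $PRE=\sigma^2+\mathrm E\ell(\hat\beta)$. We write $C$ and $c$ for large and small absolute constants, whose values may change.

A reduced model is a set $J$ of indices with $\theta_j\neq0$. Put

$$B_J=\sum_{j\notin J}\theta_j^2,\qquad F_i=\sum_{j\in J}\frac{\theta_j^2}{\sigma^2}\frac{\lambda_i^2}{(\lambda_i-\lambda_j)^2},\qquad d_J=\sum_{i=1}^p\frac{F_i}{1+F_i}. \tag{2}$$

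A term of $d_J$ equals 1 if a denominator in $F_i$ vanishes. Thus each retained component contributes 1, and $d_J-|J|$ is the cost of the unknown eigenvectors. The quantity $B_J$ is Helland's $\tilde\sigma^2-\sigma^2$. The best reduction has the value

$$\Psi=\min_J\left(B_J+\sigma^2d_J/n\right).$$

**Condition 1:** $\mathrm EZ^4\le\kappa(\mathrm EZ^2)^2$ for every linear combination $Z$ of $y,x_1,\dots,x_p$, where $\kappa\ge3$.

**Condition 2:** The numbers $n$, $p$, $\lambda_1$, $1/\lambda_p$, $1/\sigma^2$ and $\sigma^2+\sum\theta_i^2$ are at most $e^L$, where $L\ge2$.

Condition 2 only defines $L$. If the numbers are bounded by powers of $n$, then $L=O(\log n)$.

Fix $\lambda,\theta,\sigma,\kappa$. Consider all distributions that satisfy Condition 1, have eigenvalues $\lambda_i$ and residual variance $\sigma^2$, and have coefficients $\tilde\theta_i$ with $|\tilde\theta_i|\le|\theta_i|$ in some eigenbasis. Let $\mathcal M$ be the minimax value of $\mathrm E\ell(\hat\beta)$ over this class.

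**Theorem 1.**

*(a) We always have $\mathcal M\ge\Psi/32$.*

*(b) Assume Condition 2. For every $J$ with $C\kappa L^{14}d_J\le n$,*

$$\mathcal M\le C\left(B_J+\kappa L^{14}\sigma^2d_J/n\right).$$

Consequently

$$\Psi/32\le\mathcal M\le C\kappa L^{14}\Psi \tag{3}$$

whenever the right side is at most $\sigma^2$. The zero estimator gives $\mathcal M\le\sum\theta_i^2$. Hence (3) holds in all cases if its right side is multiplied by $1+\sum\theta_i^2/\sigma^2$.

For the exact result, let $\kappa_J$ be the smallest number $\ge1$ such that $\mathrm E\xi_i^2Z^2\le\kappa_J\mathrm EZ^2$ for all $i\notin J$ and all linear combinations $Z$ of $e$ and $(\xi_j)_{j\in J}$. Always $\kappa_J\le\kappa$. If each omitted component is independent of $(e,(\xi_j)_{j\in J})$, then $\kappa_J=1$, however the omitted components depend on each other.

An estimator is *equivariant* if $\hat\beta(\mathbf XU',\mathbf y)=U\hat\beta(\mathbf X,\mathbf y)$ for every orthogonal $U$. Ridge, principal component and partial least squares regression are examples.

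**Theorem 2.**

*Let $k\ge1$ and $0<\alpha<1$.*

*(a) There is an equivariant estimator, tuned only by $k$, $L$ and $\alpha$, with the following property. Under Conditions 1 and 2, for every $J$ with $1\le|J|\le k$ and*

$$C\kappa^2k^2L^{12}\alpha^{-8}\,\frac{\sigma^2d_J}{n}\le\min\Big(\sigma^2,\ \min_{j\in J}\theta_j^2\Big), \tag{4}$$

*it satisfies*

$$\mathrm E\ell(\hat\beta)\le(1+\alpha)\Big(B_J+\kappa_J\frac{\sigma^2d_J}{n}\Big)+\frac{C\kappa\sigma^2kL}{\alpha^2n}.$$

*(b) If the distribution is multinormal, $B_J=0$, and (4) holds, then every equivariant estimator satisfies*

$$\mathrm E\ell(\hat\beta)\ge(1-\alpha)^2\sigma^2(d_J-|J|)/n .$$

Letting $\alpha\to0$ slowly, and averaging over rotations as in Section 3, gives the following.

**Corollary 1.**

*Let $|J|$ and $\kappa$ be bounded, $B_J=0$ and $L=O(\log n)$. Suppose that $d_J/\log n\to\infty$ and $\sigma^2d_J(\log n)^{12}/n=o(\min(\sigma^2,\min_J\theta_j^2))$. Over all distributions with parameters $\lambda,\theta,\sigma$ that satisfy Condition 1 and $\kappa_J=1$, the minimax prediction error is*

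$$PRE=\sigma^2\Big\{1+(1+o(1))\frac{d_J}{n}\Big\}.$$

**Remarks.**

1. For fixed $p$ and distinct eigenvalues, $\sigma^2d_J/n$ is the ordinary information bound in the multinormal reduced model; see Cook, Helland and Su (2013) for the likelihood theory. The corollary shows that this bound remains exact in high dimension and without normality.

2. Let $J=\{1\}$, $\theta_1=\sigma$, $\lambda_1=n^{1/3}$, $\lambda_2=\dots=\lambda_p=1$ and $p\sim n^{3/2}$. Then $d_J\sim n^{5/6}$, and the corollary applies. Yet the sample covariance matrix has rank at most $n$ and trace about $p$, so its error in operator norm is much larger than $\lambda_1$.

3. Let $\lambda_i=1/i$, with a single relevant component $j$ and $|\theta_j|\le\sigma$. Then $d_J$ is of order $1+j|\theta_j|/\sigma$. For $p=n$, $j\sim n^{3/4}$ and $\theta_j^2=\sigma^2n^{-1/4}$, the optimal excess error is of order $\sigma^2n^{-3/8}$. In the multinormal case, regression on leading eigenvectors has excess error at least of order $\sigma^2n^{-1/4}$, even if they are known.

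## 3 The lower bounds.

Scale $y$ so that $\sigma=1$, and use the eigenbasis as coordinates. Put $\hat\theta_i=\sqrt{\lambda_i}\hat\beta_i$.

**Lemma 1.**

*Let the data be multinormal and $\hat\beta$ equivariant with finite risk. Suppose that $\mathrm E\hat\theta_j/\theta_j\ge r>0$ for $j\in J$. If $i\notin J$, $s>0$ and $s\ge\theta_i^2$, then*

$$n\operatorname{Var}\hat\theta_i\ge\frac{r^2\tilde F}{1+\tilde F},\qquad\text{where}\quad \tilde F=\sum_{j\in J}\frac{\theta_j^2\lambda_i^2}{(\lambda_i-\lambda_j)^2+s\lambda_j^2}.$$

**Proof.**

We may assume that $J$ is nonempty. Put $a_j=\beta_j\lambda_i\lambda_j/\{(\lambda_i-\lambda_j)^2+s\lambda_j^2\}$ for $j\in J$, and $a_j=0$ otherwise. Rotate $\mathbf x$ by $\exp\{\tau(\mathbf u_i\mathbf a'-\mathbf a\mathbf u_i')\}$. The Fisher information for $\tau$ in one observation is

$$\mathcal I=\sum_ja_j^2\frac{(\lambda_i-\lambda_j)^2+\theta_i^2\lambda_j^2}{\lambda_i\lambda_j}+\lambda_i(\mathbf a'\beta)^2\le\frac{\tilde F+\tilde F^2}{\lambda_i}.$$

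By equivariance, the derivative of $\mathrm E\hat\beta_i$ at $\tau=0$ is $\mathbf a'\mathrm E\hat\beta\ge r\tilde F/\lambda_i$. Now apply the Cramér–Rao inequality. It needs no regularity of $\hat\beta$ here, since it follows from Cauchy–Schwarz and the expansion $n\mathcal I\tau^2+o(\tau^2)$ of the $\chi^2$ divergence. $\diamond$

**Proof of Theorem 2(b).**

We may assume that the risk is at most $d_J/n$. By (4), Lemma 1 then applies with $r=1-\alpha$. Let $s\downarrow0$ and sum over $i\notin J$. $\diamond$

**Proof of Theorem 1(a).**

Averaging $U'\hat\beta(\mathbf XU',\mathbf y)$ over orthogonal $U$ does not increase the maximal risk, by Jensen's inequality. So let $\hat\beta$ be equivariant with finite maximal risk, and consider the multinormal distribution with coefficients $\theta$. Put

$$J=\{j:\ \theta_j^2\ge1/n,\ |\mathrm E\hat\theta_j-\theta_j|\le|\theta_j|/2\}.$$

For $i$ with $\theta_i^2<1/n$, use Lemma 1 with $r=1/2$ and $s=1/n$. If $|\lambda_i-\lambda_j|\le\lambda_j/(2\sqrt n)$ for some $j\in J$, then $\tilde F\ge1/5$. Otherwise $\tilde F\ge F_i/5$. In both cases $24n\operatorname{Var}\hat\theta_i\ge F_i/(1+F_i)$. An index $j\notin J$ with $\theta_j^2\ge1/n$ has squared bias at least $\theta_j^2/4$. Hence

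$$\Psi\le B_J+d_J/n\le24\,\mathrm E\ell(\hat\beta)+\sum_i\min(\theta_i^2,1/n).$$

Next consider the coefficients $\pm\min(|\theta_i|,1/(2\sqrt n))$ with fixed eigenvectors. Changing one sign gives Kullback–Leibler divergence at most $1/2$, and hence total variation at most $1/2$. Assouad's lemma gives $\mathcal M\ge\frac18\sum\min(\theta_i^2,1/n)$. Together these bounds give $\Psi\le32\mathcal M$. $\diamond$

## 4 Solving a linear equation from data.

Both upper bounds are built from estimates of $(I-z\Sigma)^{-1}\mathrm E\mathbf xy$ for complex $z$. Inverting the sample matrix uses each observation repeatedly, which creates terms that we cannot control. Instead we iterate with fresh *blocks* of $n_0$ observations, while moving $z$ gradually away from 0.

The use of distinct observations in matrix products is familiar, for instance from Kong and Valiant (2017). So is matrix inversion by continuation (Pan et al., 2006). The additional step here is Lemma 2(c), which prevents the number of blocks from multiplying at each move.

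For the analysis, work in the eigenbasis. Multiply coefficient vectors by $\Sigma^{1/2}$ and right-hand sides by $\Sigma^{-1/2}$. Put $t_i=1/\lambda_i$ and $T=\operatorname{diag}(t_i)$, and let $W$ and $s$ be the block averages of $\xi\xi'$ and $\xi y$. The matrix $I-z\Sigma$, its sample version and the target become

$$A=T-zI,\qquad \hat A=T-zW,\qquad w_z=A^{-1}\theta .$$

The loss becomes squared Euclidean distance. A matrix $P$ that maps right-hand sides to coefficients becomes $\Sigma^{1/2}P\Sigma^{1/2}$; in particular the identity becomes $T^{-1}$. The recursions below have the same form in the original coordinates, so they can be run without knowing $\Sigma$.

Write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|=(\mathrm E|\cdot|^2)^{1/2}$. Define

$$h(z)=\sum_i\frac1{|t_i-z|^2},\qquad \varepsilon(z)=\frac{\kappa|z|^2h(z)}{n_0},\qquad \Delta(z)^2=\frac{\kappa h(z)(\sigma^2+|Tw_z|^2)}{n_0}.$$

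Condition 1 gives $\mathrm E|Z_1Z_2|^2\le\kappa\,\mathrm E|Z_1|^2\,\mathrm E|Z_2|^2$ for complex linear combinations. Since $\theta+zw_z=Tw_z$, the vector $\zeta=s-\hat Aw_z$ is the centred block average of $\xi(e+\xi'Tw_z)$. Therefore, for any fixed matrix $V$ and vector $w$,

$$\|V(W-I)w\|^2\le\kappa|V|^2|w|^2/n_0,\qquad \|A^{-1}\zeta\|\le\Delta(z). \tag{5}$$

Call a random matrix $P$ *$\gamma$-good at $z$* if $\|(I-PA)w\|\le\gamma|w|$ for every fixed complex $w$. If $\gamma\le1$, then

$$\|(P-A^{-1})v\|\le\gamma|A^{-1}v|,\qquad \|Pv\|\le2|A^{-1}v|. \tag{6}$$

Hence $P$ is $(\gamma+1/8)$-good at every $z'$ with $|z'-z|\le\min_i|t_i-z|/16$. Also, for a block independent of $P$,

$$\|(I-P\hat A)w\|\le\big(\gamma+2\sqrt{\varepsilon(z)}\big)|w|. \tag{7}$$

Call $z$ *moderate* if $\operatorname{Im}z\ge e^{-20L}$ and $|z|\le e^{20L}$. Then $h(z)\ge e^{-42L}$, and always $|w_z|\le e^L|Tw_z|$. We can therefore fix an integer $M=O(L)$ such that $2^{-M}\sqrt p\le\sqrt{\varepsilon(z)}$ and $2^{-M}|w_z|\le\Delta(z)$ for all moderate $z$ and all $\theta$.

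Given independent copies $P_1,\dots,P_M$ of $P$, and $M$ fresh blocks, consider

$$w^{(0)}=0,\qquad w^{(l)}=w^{(l-1)}+P_l\big(r_l-\hat A_lw^{(l-1)}\big). \tag{8}$$

If all $r_l$ equal a fixed $r$, then $w^{(M)}=Qr$ for a computable random matrix $Q$.

**Lemma 2.**

*Let $z$ be moderate, $\varepsilon=\varepsilon(z)\le1/64$, and $P$ be $1/4$-good at $z$.*

*(a) If $r_l=s_l$, then $\|w^{(M)}-w_z\|\le5\Delta(z)$.*

*(b) $Q$ is $5\sqrt\varepsilon$-good at $z$.*

*(c) With probability at least $1-1600\varepsilon$, the conditional law of $Q$ given $P_1,\dots,P_M$ is $1/8$-good at $z$.*

**Proof.**

Put $H_l=I-P_l\hat A_l$. By (7), $\|H_lv\|\le|v|/2$. For any $w$,

$$w^{(l)}-w=H_l(w^{(l-1)}-w)+P_l(r_l-\hat A_lw).$$

Independence, (6) and Minkowski's inequality give

$$\|w^{(M)}-w\|\le2^{-M}|w|+4\|A^{-1}(r_1-\hat A_1w)\|.$$

Now (5) proves (a), with $w=w_z$, and (b), with $r=Aw$.

For (c), put $V_l=H_M\cdots H_{l+1}P_l$. Then

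$$(QA-I)w=-H_M\cdots H_1w+z\sum_lV_l(W_l-I)w .$$

Let $\mathrm E_*$ denote expectation given $P_1,\dots,P_M$. Conditionally, $V_l$ is independent of $W_l$. So by (5) the conditional law of $Q$ is $\gamma_*$-good, where

$$\gamma_*=(\mathrm E_*|H_M\cdots H_1|^2)^{1/2}+|z|\sqrt{\kappa/n_0}\sum_l(\mathrm E_*|V_l|^2)^{1/2}.$$

This number does not depend on $w$. Applying (6) and (7) column by column gives $\|H_M\cdots H_1\|\le2^{-M}\sqrt p$ and $\|V_l\|\le2^{l-M+1}\sqrt{h(z)}$. Hence $\|\gamma_*\|\le5\sqrt\varepsilon$, and Markov's inequality proves (c). $\diamond$

A stored list $P_1,\dots,P_M$, together with its point $z$, will be called a *recipe*. It produces conditionally independent copies of $Q$ at a cost of $M$ blocks each, however the list was obtained. We call the recipe $\gamma$-good if these copies are.

**Lemma 3.**

*For moderate $z$, one can construct from $O(L^3)$ blocks a recipe that is $1/8$-good at $z$ with probability at least $1-CL\varepsilon(z)$.*

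**Proof.**

We may assume that $\varepsilon(z)\le1/128$. At 0 the known matrix $T^{-1}$, which is the identity in the original coordinates, is 0-good. Step to $\mathrm ie^{-20L}$, follow the imaginary axis to $\mathrm i|z|$, and then follow the upper half of the circle of radius $|z|$ to $z$. After the first step, use steps from $z'$ of length at most $\operatorname{Im}z'/16$. Then $O(L)$ steps suffice.

Along this path, $|z'|^2/|t-z'|^2\le2|z|^2/|t-z|^2$ for all $t>0$. Hence $\varepsilon(z')\le2\varepsilon(z)$.

A recipe that is $1/8$-good at one point is $1/4$-good at the next. Draw $M$ copies from it, using $M^2$ fresh blocks, and store them as the next recipe. By Lemma 2(c), this step fails with conditional probability at most $C\varepsilon(z)$. $\diamond$

**Theorem 3.**

*Let $z$ be moderate.*

*(a) If $n_0\ge16\kappa$ and $CL\varepsilon(z)\le1$, then $O(L^4)$ blocks give an estimate within distance $C\Delta(z)$ of $w_z$, with probability at least $1-e^{-100L}$.*

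*(b) Suppose that $\varepsilon(z)\le1/64$ and that a recipe that is $1/4$-good at $z$ is given. Then $O(L^2)$ blocks and a further sample of size $n_1\ge n_0$ give an estimate $\hat w_z$ with*

$$\|\hat w_z-w_z-A^{-1}\zeta\|\le C\sqrt{\varepsilon(z)}\,\Delta(z),$$

*where $\zeta$ is formed from the last sample.*

**Proof.**

(a) Lemmas 3 and 2(a) give error at most $15\Delta(z)$ with probability at least $3/4$. Repeat independently $O(L)$ times, and select as in Appendix 1(i).

(b) Construct $\tilde w$ and $Q$ independently by Lemma 2(a) and (b). With $s$ and $\hat A$ from the last sample, put $\hat w_z=\tilde w+Q(s-\hat A\tilde w)$. Then

$$\hat w_z-w_z-A^{-1}\zeta=(Q-A^{-1})\zeta+(I-Q\hat A)(\tilde w-w_z).$$

Apply (5), (6) and (7). $\diamond$

This section has used no bounds on $\theta$ or $\sigma$. It therefore also applies to a residual response $y-\mathbf b'\mathbf x$, and to an artificial response $\mathbf b'\mathbf x$ with $\sigma=0$, when $\mathbf b$ comes from earlier blocks.

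## 5 Reduction with any number of components.

On the original scale, replacing an estimate with $|\hat\beta|^2>4e^{2L}$ by zero never increases its loss, and it bounds the loss by $9e^{3L}$. We do this to all final estimates. Since $\sigma^2/n\ge e^{-2L}$, events of probability at most $e^{-90L}$ can then be ignored.

From now on take $\sigma=1$. Fix a nonempty $J$ with $\theta_j^2\ge1/n$ for $j\in J$, and write $d=d_J$ and $B=B_J$. Put

$$\mu_j=t_j^2\theta_j^2,\qquad F(z)=\sum_{j\in J}\frac{\mu_j}{|z-t_j|^2},\qquad N(z)=(\operatorname{Im}z)^2h(z).$$

Then $F(t_i)=F_i$. For $0<\delta\le1$, define $z_j=t_j+\mathrm i\eta_j$, with $\eta_j>0$, by $F(z_j)=1/\delta$. Level curves of this form occur in Biane (1997). We have $\delta\mu_j\le\eta_j^2\le\delta\sum_J\mu_l$. Finally, put

$$G(z)=\sum_{j\in J}\frac{\mu_j}{(z-t_j)^2+\eta_j^2}.$$

**Lemma 4.**

*For real $t$ and $\operatorname{Im}z>0$:*

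*(a) $\min(1,F(z))\,N(z)\le8d$.*

*(b) $G(t)\le\min(F(t),4/\delta)$, and $\sum_J\mu_jh(z_j)\le8d/\delta$.*

*(c) $G(t)\ge\eta_j^2/(13\delta|t-z_j|^2)$ for every $j\in J$.*

**Proof.**

(a) Since $|t-t_j|\le2|t-z||z-t_j|/\operatorname{Im}z$, we have

$$F(t)\ge\frac{F(z)(\operatorname{Im}z)^2}{4|t-z|^2}. \tag{9}$$

Now use $\sum_i\min(1,F_i)\le2d$.

(b) Clearly $G\le F$. If $z_l$ is nearest to $t$, then $|t_j-z_l|\le2|t-z_j|$ for all $j$, so $G(t)\le4F(z_l)$. Also $\sum_J\mu_jh(z_j)=\sum_iG(t_i)$.

(c) If $|t-t_l|>\eta_l$ for all $l\in J$, then $G\ge F/2$, and (9) applies with $z=z_j$. Otherwise choose $l$ with the largest $\eta_l$ among those with $|t-t_l|\le\eta_l$. For every $j\in J$,

$$|t-z_j|\le2|t-t_j|+\eta_l\le2|t_l-t_j|+3\eta_l\le\sqrt{13}\,|t_j-z_l| .$$

Hence $G(t)\ge1/(13\delta)$. $\diamond$

**Proof of Theorem 1(b).**

Removing from $J$ the indices with $\theta_j^2<1/n$ does not increase $d_J$, and adds at most $d_J/n$ to $B_J$. If no index remains, use the zero estimator. Otherwise use the notation above with $\delta=1$.

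We estimate $\theta$ in spectral bands. There will be $O(L^2)$ successive stages, each with $O(L^4)$ fresh blocks of size $n_0=\lfloor cn/L^6\rfloor$. Within a stage, all applications of Theorem 3(a) share these blocks. There are at most $n^2$ applications in total, so we may assume that all succeed. Let $m$ be an integer that is a sufficiently large multiple of $L$, and put

$$\Lambda=C\kappa L^{10}/n,\qquad \varepsilon_0=c/L^4 .$$

By the hypothesis on $d_J$ we have $16\Lambda d\le\varepsilon_0$.

*Step 1: one band.* For a dyadic interval $I=[lr,(l+1)r)$ with centre $c_I$, put $z_I=c_I+\mathrm ir$ and

$$a_I(v)=N(z_I)\sum_i\frac{v_i^2t_i^2}{|t_i-z_I|^2}.$$

The Butterworth filter $\{1+((t-c_I)/(4r))^{2m}\}^{-1}$ is a sum of $2m$ simple fractions, with residues of modulus $2r/m$. Each pole $z$ has $|\operatorname{Im}z|\ge4r/m$. Hence $|t-z_I|\le3m|t-z|$ for real $t$, and also $|z|\le5|z_I|$. The upper poles are moderate for all intervals used below; the lower poles are handled by conjugation.

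Let $\chi_I$ be this filter, changed to 1 on $|t-c_I|\le3r$ and to 0 outside $I^*=[c_I-5r,c_I+5r]$. The change is at most $(4/5)^{2m}$. Suppose that $\Lambda|z_I|^2h(z_I)\le1$, and consider a response with coefficients $v$ and residual variance $\sigma_0^2\in\{0,1\}$. Applying Theorem 3(a) at the poles gives an estimate of $\chi_I(T)v$ with squared error at most

$$\Lambda\{\sigma_0^2N(z_I)+a_I(v)\}. \tag{10}$$

The change of filter is absorbed in (10), because $a_I(v)\ge e^{-O(L)}|v|^2$.

*Step 2: choice of bands.* Retain $j\in J$ if $\Lambda|z_j|^2h(z_j)\le\varepsilon_0$. We have $|z_j|^2h(z_j)=t_j^2h(z_j)+N(z_j)$ and $N(z_j)\le8d$. So a discarded index has $\Lambda t_j^2h(z_j)>\varepsilon_0/2$, and Lemma 4(b) gives

$$\sum_{\text{discarded}}\theta_j^2\le16\Lambda d/\varepsilon_0 . \tag{11}$$

If nothing is retained, the zero estimator suffices. Otherwise give each retained $j$ a *leaf*: the dyadic interval containing $t_j$ with length in $(\eta_j/2,\eta_j]$. The *root* is the smallest dyadic interval $[0,r)$ containing all leaves. Let $\mathcal A$ consist of the leaves and their ancestors up to the root. Only $O(L)$ lengths occur.

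If $I$ contains the leaf of $j$, then $|t-z_j|\le4|t-z_I|$ for real $t$. Thus $F(z_I)\le16$ and $h(z_I)\le16h(z_j)$. For the leaf itself, also $F(z_I)\ge1/4$. Moreover,

$$\Lambda|z_I|^2h(z_I)\le C\varepsilon_0\qquad(I\in\mathcal A). \tag{12}$$

If $0\notin I$, this follows from $|z_I|\le3t_j$. If $I=[0,r)$, then $r\le3|z_l|$ for some retained $l$, and (12) follows from

$$\frac{|z_I|}{|t-z_I|}\le\frac{Cr}{t+r}\le\frac{C|z_l|}{|t-z_l|}\qquad(t>0).$$

*Step 3: sums over bands.* In this step, sums are over the intervals of $\mathcal A$ with a given length $r$. For real $t\ne t'$,

$$\sum_I\frac{r^2}{|t-z_I|^2}\le C,\qquad \sum_I\frac{r^2}{|t-z_I|^2|t'-z_I|^2}\le\frac C{(t-t')^2}.$$

The second bound follows from the first and $(t-t')^2\le2|t-z_I|^2+2|t'-z_I|^2$. Together with $F(z_I)\le16$, they give $\sum_IF(z_I)r^2/|t-z_I|^2\le C\min(1,F(t))$. Summing over $t=t_i$ gives the first of the inequalities

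$$\sum_IN(z_I)F(z_I)\le Cd,\qquad \Lambda\sum_Ia_I(v)\le C\varepsilon_0|v|^2 . \tag{13}$$

The second follows from (12) and the case $t'=0$.

In particular, $\sum N(z_I)\le Cd$ over the leaves of one length. Also, the restriction of $\theta$ to $J$ has $a_I$ equal to $N(z_I)F(z_I)$. So if $v=v^0+\rho$ with $|v_i^0|\le|\theta_i|$, then

$$\Lambda\sum_Ia_I(v)\le CD,\qquad\text{where}\quad D=\Lambda d+\varepsilon_0B+\varepsilon_0|\rho|^2 . \tag{14}$$

*Step 4: one sweep.* Divide the leaves into $O(L)$ classes according to their length and their position $l$ modulo 11. Within a class the sets $I^*$ are disjoint. The errors from different leaves are dependent, and simply adding the estimates could lose a factor equal to their number. We avoid this by filtering again at every ancestor.

Fix a class, and consider the tree of its leaves and their ancestors. Let the current residual response have coefficients $v=v^0+\rho$ as above. At each leaf, estimate $\chi_I(T)v$ by Step 1. Then move upwards, one level per stage. At each ancestor $I$, let $u$ be the sum of its children's outputs, and estimate $\chi_I(T)u$ from the artificial response with coefficients $u$.

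Let $\varphi_I$ be the sum of $\chi_{I'}$ over the leaves $I'\subseteq I$ of the class. Then $0\le\varphi_I\le1$. For an ancestor $I$, we have $\chi_I=1$ wherever $\varphi_I\neq0$. Let $\nu_I$ be the new error made at $I$, and let $E_I$ be the output at $I$ minus $\varphi_I(T)v$. Then

$$E_I=\nu_I+\chi_I(T)\sum_{\text{children }I'}E_{I'}.$$

Expand this recursion. The error $\nu_{I'}$ of a strict descendant is multiplied by a function of $T$ with values in $[0,1]$ that vanishes outside $(\text{parent of }I')^*$. At each level these sets have bounded overlap. Hence

$$|E_I|^2\le CL\sum_{I'\subseteq I}|\nu_{I'}|^2 .$$

Put $S=\sum|\nu_I|^2$ over the whole tree. By (10), (13) and (14), each level contributes at most $CD+C\varepsilon_0LS$ to $S$. There are $O(L)$ levels, and $\varepsilon_0L^2$ is small. Therefore $S\le CLD$, and

$$|E_{\rm root}|^2\le CL^2D. \tag{15}$$

*Step 5: all sweeps.* Start from zero, and make one sweep for each class, adding the output at the root to the estimate. After any number of sweeps, the residual coefficients are

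$$\prod\big(I-\varphi_{\rm root}(T)\big)\tilde\theta+\rho,$$

where $|\rho|$ is at most the sum of the values of $|E_{\rm root}|$ so far. The first term is dominated coordinatewise by $\theta$, as Step 4 requires. If $\bar\rho$ is the largest value of $|\rho|$, then (15) gives

$$\bar\rho^2\le CL^4(\Lambda d+\varepsilon_0B+\varepsilon_0\bar\rho^2).$$

By the choice of $\varepsilon_0$, this implies $\bar\rho^2\le C(L^4\Lambda d+B)$. After the last sweep, the product vanishes at every retained index. With (11), the loss is at most $C(B+L^4\Lambda d)$. $\diamond$

## 6 Exact prediction error with few relevant components.

We first construct an estimator tuned by $t_j,\mu_j,\eta_j$ for $j\in J$, and then select these numbers from the data.

**Proof of Theorem 2(a).**

It suffices to obtain the factor $1+C\alpha$ for small $\alpha$. Let $m$ again be a sufficiently large multiple of $L$, and put

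$$\delta=\alpha^2/m,\qquad \vartheta=\min(1,\min_J\theta_j^2),\qquad g=(1+G)^{-1}(1+\delta G)^{-m},\qquad f=1-g .$$

By (4), $\vartheta$ and $\delta$ are at least $1/n$. Reserve at most $\alpha n$ observations for $O(L^4)$ blocks of size $n_0=\lfloor c\alpha n/L^4\rfloor$, and $\lfloor\alpha n\rfloor$ for validation. The remaining $n_1\ge(1-2\alpha)n$ observations form the main sample. A quantity is called *negligible* if it is at most $e^{-100L}$.

*Step 1: a contour.* Put $\tau=2(\sum_J\mu_j)^{1/2}$, so that $\eta_j\le\tau/2$. Let $\Gamma$ be the boundary of the union of the triangles

$$\tfrac12(|\operatorname{Re}z-t_j|+\eta_j)\le\operatorname{Im}z\le\tau,\qquad j\in J.$$

Its points are moderate, and $K=\int_\Gamma|dz|/\operatorname{Im}z\le CkL$.

If $0\le\operatorname{Im}z\le\frac12(|\operatorname{Re}z-t_j|+\eta_j)$ for all $j$, then $\operatorname{Re}\{(z-t_j)^2+\eta_j^2\}$ is positive and at least $|z-t_j|^2/3$. So $\operatorname{Re}G\ge0$ and $|G|\le3F$ there. If $\operatorname{Im}z\ge\tau$, then $|G|\le4F/3\le1/3$. Since $m\delta\le1$, the function $f$ has no pole in either region, and satisfies $|f|\le C\min(1,F)$ there. Also $f$ vanishes at infinity. Cauchy's formula gives

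$$f(t)=\frac1{2\pi\mathrm i}\oint\frac{f(z)}{t-z}\,dz\qquad(t\text{ real}), \tag{16}$$

where the integral is over $\Gamma$ and its mirror image, positively oriented.

On the $j$th triangle, $|t-z_j|\le4|t-z|$ for real $t$. Thus $F(z)\le16/\delta$ and $h(z)\le16h(z_j)$. Further, $|z-t_l|\le\max_Jt_j+3\tau$ for $l\in J$, and $\tau\ge2\sqrt\vartheta\max_Jt_j$. These give $F(z)\ge\vartheta/49$. Since $|z|\le t_j+3\operatorname{Im}z$, Lemma 4(a) and (b) yield, on $\Gamma$,

$$\varepsilon(z)\le\varepsilon:=\frac{C\kappa d}{\delta\vartheta n_0},\qquad |f(z)|^2N(z)(1+F(z))\le\frac{Cd}\delta . \tag{17}$$

Inserting the values of $n_0$ and $\delta$, we see that (4) implies

$$(kL)^2\,\varepsilon\,\frac{\kappa n}{\delta n_0}\le c\alpha^2 . \tag{18}$$

*Step 2: the estimator.* Choose $O(kL)$ points $z'\in\Gamma$ such that every $z\in\Gamma$ is within $\operatorname{Im}z'/16$ of one of them. Apply Lemma 3 at these points, using the same blocks. By (18), all recipes are $1/8$-good with probability at least $1/2$. Condition on such recipes.

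Theorem 3(b) now gives $\hat w_z$ for every $z\in\Gamma$, again with shared blocks and with the main sample as the last sample. Extend by conjugation, and put

$$\hat\theta=\frac1{2\pi\mathrm i}\oint f(z)\hat w_z\,dz .$$

By (16), $\hat\theta-\theta=-g(T)\theta+Y+Y'+Y''$, with the following three terms. The coordinate $Y_i$ is the centred main-sample average of

$$\xi_i\Big(f(t_i)e-\sum_{j\in J}t_j\theta_jf[t_i,t_j]\xi_j\Big), \tag{19}$$

where $f[\cdot,\cdot]$ is the divided difference. The vector $Y'$ is the corresponding contribution of the indices $j\notin J$. The vector $Y''$ is the integral of the remainders in Theorem 3(b).

Since $t/|t-z|\le|z|/\operatorname{Im}z$, we have $|Tw_z|^2\le F(z)+B|z|^2/(\operatorname{Im}z)^2$. Minkowski's inequality for the integrals, with (5) and (17), gives

$$\|Y'\|^2\le CK^2\varepsilon B,\qquad \|Y''\|^2\le CK^2\varepsilon\Big(\frac{\kappa d}{\delta n_0}+\varepsilon B\Big).$$

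By (18), both are at most $\alpha^2(B+d/n)$.

*Step 3: the leading term.* By Lemma 4(c), $g(t)\le(26/27)^m$ when $|t-t_j|\le\eta_j$. On the real line, $|g'|\le(m+1)g/\min_J\eta_j$ and $0\le g\le1$. Thus $|g(T)\theta|^2\le B$ up to a negligible term.

The second moment of the bracket in (19) is

$$v_i=f(t_i)^2+\sum_{j\in J}\mu_jg[t_i,t_j]^2 .$$

The terms with $|t_i-t_j|\le\eta_j$ have negligible sum. In the others, use $(g(t_i)-g(t_j))^2\le g(t_i)^2+g(t_j)^2$. Up to a negligible term, and with all functions evaluated at $t_i$,

$$v_i\le f^2+g^2\min(F,2G).$$

Suppose first that $(t_i-t_j)^2\ge\eta_j^2/\alpha$ for all $j\in J$. Then

$$F\le(1+\alpha)G,\qquad f\le\frac{(1+\alpha^2)G}{1+G},\qquad g\le\frac1{1+G}.$$

So the bound is at most $(1+3\alpha)G/(1+G)$. Otherwise, Lemma 4(c) gives $F\ge G\ge1/\alpha$, and the bound is at most $1+2\alpha$. In both cases it is at most $(1+C\alpha)F_i/(1+F_i)$.

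Now $\mathrm EY_i^2\le\kappa_Jv_i/n_1$ for $i\notin J$, and $\mathrm EY_i^2\le\kappa v_i/n_1$ for $i\in J$. Since $\mathrm EY=0$, we obtain

$$\mathrm E|\hat\theta-\theta|^2\le(1+C\alpha)(B+\kappa_Jd/n)+C\kappa k/n . \tag{20}$$

*Step 4: selection.* Round the tuning numbers $t_j,\mu_j,\eta_j$ to multiples of $e^{-C'L}$. On the real line, the derivatives of $f$ and $f'$ with respect to these numbers are $e^{O(L)}$. For large $C'$, rounding therefore has a negligible effect in Step 3. It changes $h(z_j)$, and $F(z)$ at moderate $z$, by at most a factor 2, so it affects only the constants in Steps 1 and 2. Thus (20) remains valid.

Compute the estimator for every list of at most $k$ grid triples in $[e^{-10L},e^{10L}]^3$ with $\eta_j\le\tau/2$, using the same data for all lists. Repeat this $O(L)$ times with fresh blocks and the same main sample. Truncate each result as in Section 5. There are $e^{O(kL)}$ candidates.

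For the correctly rounded list, some repetition has good recipes, except with probability at most $e^{-100L}$. The first such repetition is determined by the blocks used for the recipes, so it satisfies (20). Hence the expected smallest loss among the candidates also satisfies (20), after enlarging $C$.

Select a candidate with the validation sample, as in Appendix 1(ii). This costs a factor $1+C\alpha$ and an additive term $C\kappa kL/(\alpha^2n)$. All operations are equivariant and are tuned only by $k$, $L$ and $\alpha$. $\diamond$

## 7 Discussion.

The trade-off in Helland's analysis, between omitted variance and dimension, survives the estimation of the relevant space if $k$ is replaced by $d_J$. Under bounded kurtosis, the minimax error exceeds the multinormal lower bound by at most the factor in (3). In the setting of Corollary 1, the multinormal distribution is asymptotically least favourable.

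Several points remain open. The powers of $L$ have not been optimized and are far too large for practical sample sizes. We do not know whether a logarithmic factor is needed in Theorem 1. The estimator in that theorem is tuned to the class, as a minimax statement allows. The estimator in Theorem 2 is chosen from the data, but its search is exponential in $k$, and we have proved its constant optimal only when $\kappa_J=1$. Neither result asserts that the ordinary partial least squares algorithm is optimal. Several responses and classification have not been treated.

## Appendix 1. Two uses of the median of means.

Both devices are standard; see Hsu and Sabato (2016) for the first, and Lecué and Lerasle (2020) for the second. By the inequalities of Chebyshev and Hoeffding, the median of $q$ independent block means is within two block standard deviations of the expectation, except with probability at most $e^{-q/8}$.

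(i) Suppose that $CL$ independent estimates are each within distance $r$ of the target with probability at least $3/4$. The squared distance between two of them has the form $\mathrm E|\mathbf b'\mathbf x|^2$. Estimate it by the median of $CL$ fresh block means, where $n_0\ge16\kappa$. With probability at least $1-e^{-100L}$, more than half of the estimates are within $r$ of the target, and all squared distances have relative error at most $1/2$.

Choose the estimate for which the estimated radius needed to cover more than half of all estimates is smallest. The corresponding true radius is at most $2\sqrt3\,r$, and the two majorities intersect. So the chosen estimate is within $5r$ of the target.

(ii) Given $e^{O(kL)}$ candidates, divide the validation sample into $CkL$ blocks. Let $D(\mathbf b,\tilde{\mathbf b})$ be the median of the block means of $(y-\mathbf b'\mathbf x)^2-(y-\tilde{\mathbf b}'\mathbf x)^2$. If the two losses are $\ell$ and $\tilde\ell$, this variable has mean $\ell-\tilde\ell$ and variance at most $C\kappa(\ell+\tilde\ell)(\sigma^2+\ell+\tilde\ell)$. By (4), $\kappa kL\le c\alpha^3n$. Hence, with probability at least $1-e^{-100L}$, all pairs satisfy

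$$|D(\mathbf b,\tilde{\mathbf b})-(\ell-\tilde\ell)|\le\alpha(\ell+\tilde\ell)+r,\qquad r=\frac{C\kappa\sigma^2kL}{\alpha^2n}.$$

Choose $\hat\beta$ to minimize $\max_{\tilde{\mathbf b}}D(\mathbf b,\tilde{\mathbf b})$. For a candidate with the smallest loss $\ell_*$, this maximum is at most $2\alpha\ell_*+r$. Comparing $\hat\beta$ with that candidate gives

$$(1-\alpha)\ell(\hat\beta)\le(1+3\alpha)\ell_*+2r .$$
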